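# Asymptotically Exact Convex Reformulation of Distributed Controller Design on Networks with Property A

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider static state feedback stabilization and $H_\infty$ control of continuous-time polytopic systems when both the gain and a common Lyapunov matrix must be sparse. For this non-convex problem we give a linear matrix inequality (LMI) in clique-wise block-diagonal variables, with cliques of diameter at most $r$. Every feasible point yields an $r$-hop gain and an $r$-hop Lyapunov matrix.

On chordal and planar graphs of any degree, a converse holds: every one-hop solution with fixed norm bounds and margin $\varepsilon$ is recovered exactly from a feasible point. Here $r=O(\varepsilon^{-1/2})$, independently of the plant and the network size, and this order is optimal for the LMI. For locally coupled plants, a larger size-independent $r$ makes the LMI feasible whenever a centralized solution with such bounds and margin exists.

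For graph classes of bounded degree, each of these two guarantees holds with some size-independent $r$ if and only if the class has Yu's property A. The same property characterizes when robustly stabilizing gains for such locally coupled plants can be designed, by any deterministic rule, from model data within a bounded distance.

## I. Introduction

A distributed controller computes each input from the states of nearby subsystems. Without this requirement, robust state feedback design with a quadratic Lyapunov function $x^\top Px$ is an LMI in $Q=P^{-1}$ and $Z=KQ$. With it, the gain $ZQ^{-1}$ must be sparse, which is a non-convex constraint.

The usual remedy makes $Q$ block-diagonal [2]. Sparsity invariance [3] and structured slack variables [4] enlarge this restriction, and Lee [5] identified the algebraic condition under which such substitutions remain convex. An efficient exact method for all structures is unlikely, since static output feedback stabilization is NP-hard [6], [7].

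Watanabe, Fushimi, and Sakurama [1] proposed to give $P$ the same sparsity as $K$ and to write both as sums over overlapping cliques; see also [8], [9]. They obtained a nonlinear matrix inequality that is exact on chordal graphs, together with LMI relaxations. This leaves open whether a convex program in the clique variables can reach the whole class of sparse solutions, and whether that class can compete with centralized design.

The second question is understood for nominal linear-quadratic control, where optimal controllers decay in space [10]. Shin et al. [11] and Zhou and Matias [12] proved that truncations of size-independent radius are near-optimal on graphs of subexponential growth. Their arguments use the equations satisfied by the optimal controller. They do not apply to LMIs involving several plant models, and the growth assumption already excludes regular trees.

This study answers both questions when a margin is available and the communication radius may be enlarged by an amount independent of the network size. Its contributions are as follows.

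a) We give an LMI in the clique variables of [1] that is sound on every graph. If the cliques overlap sufficiently, it returns *every* sparse solution with prescribed bounds and margin, even for dense plants (Theorems 1 and 2).

b) For locally coupled polytopic plants and sufficient overlap, a centralized solution with bounds and margin implies a sparse one at the same $H_\infty$ level. It is assembled from independent LMIs, one per clique (Theorem 3).

c) For classes of bounded degree, Yu's property A [14] is necessary and sufficient for these guarantees. It also characterizes robust design from local model information, a setting studied in [13] (Theorem 4). This last converse covers all deterministic design rules, convex or not.

d) We give explicit radii for chordal graphs, planar graphs, and grids, and a matching lower bound for a) (Section V).

Several tools are borrowed. Compression by a slowly varying partition of unity is standard in coarse geometry [16]. Lemma 3 is a version of known characterizations of property A [16]–[18]. The indistinguishability argument in Lemma 4 follows the pattern of lower bounds for local algorithms, such as [19].

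Section II states the problems, and Section III introduces weighted cliques. Section IV contains the main results, Section V treats particular networks, and Section VI concludes.

*Notations.* Let $\mathrm{He}(Y)=Y+Y^\top$. The Euclidean, spectral, Frobenius, and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Graphs are finite, undirected, and connected, with at least two nodes. Diameters of node sets refer to the distance $d$ of the whole graph. The set $\mathcal N[U]$ consists of $U$ and its neighbors. A function $f$ on the nodes also denotes the diagonal matrix that multiplies block $i$ by $f(i)$.

## II. Problem statement

### A. Target system

Let $\mathcal G=(\mathcal N,\mathcal E)$ have $N$ nodes, and consider

$$\dot x=Ax+Bu+Fw,\qquad z=Cx+Du,\qquad u=Kx .$$

All four signals are partitioned among the nodes, with arbitrary block sizes. The data may vary in time within the convex hull of $L$ *models* $(A_\ell,B_\ell,F_\ell,C_\ell,D_\ell)$. The plant is *nominal* if $L=1$, and *$\kappa$-bounded* if all these matrices have norm at most $\kappa$.

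Let $\mathcal S_t$ be the set of block matrices $Y$ with $Y_{ij}=O$ whenever $d(i,j)>t$. The plant has *range $s$* if all its matrices belong to $\mathcal S_s$.

### B. Target problem

A pair $(P,K)$ with $P\succ O$ is a *solution* if, for all $\ell$,

$$\mathcal R_\ell(P,K):=\mathrm{He}\big(P(A_\ell+B_\ell K)\big)+PF_\ell F_\ell^\top P+(C_\ell+D_\ell K)^\top(C_\ell+D_\ell K)\prec O. \tag{1}$$

This is the bounded real inequality. It certifies robust stability and an $L_2$ gain below one; other levels follow by scaling $z$. Stabilization is the case $F=O$, $C=O$, $D=O$.

Let $\mathcal K_t$ be the set of solutions with $P,K\in\mathcal S_t$. The problem in [1] is to find an element of $\mathcal K_1$. For $\kappa\ge1$ and $0<\varepsilon\le1$, let $\mathcal K_t^{\kappa,\varepsilon}$ consist of the pairs in $\mathcal K_t$ with

$$\kappa^{-1}I\preceq P\preceq\kappa I,\qquad \|K\|\le\kappa,\qquad \mathcal R_\ell(P,K)\preceq-\varepsilon I\quad\text{for all }\ell .$$

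The case $t=\infty$ is centralized design. With $Q=P^{-1}$ and $Z=KQ$, inequality (1) is equivalent to

$$\Gamma_\ell(Q,Z):=\begin{bmatrix}\mathrm{He}(A_\ell Q+B_\ell Z)+F_\ell F_\ell^\top&(C_\ell Q+D_\ell Z)^\top\\ C_\ell Q+D_\ell Z&-I\end{bmatrix}\prec O. \tag{2}$$

In the following problems, $r$ must not depend on $N$, $L$, or the block sizes.

*Problem 1.* Find an LMI in clique-wise variables whose set $\hat{\mathcal K}$ of returned pairs satisfies $\mathcal K_t^{\kappa,\varepsilon}\subset\hat{\mathcal K}\subset\mathcal K_r$.

*Problem 2.* For a plant of range $s$ with $\mathcal K_\infty^{\kappa,\varepsilon}\neq\emptyset$, find an element of $\mathcal K_r$ from local model information.

To make the last phrase precise, a *design rule of radius $r$* on $\mathcal G$ is a family of arbitrary maps, one per node. The map of node $i$ receives those block rows of the $L$ models that belong to nodes within distance $r$ of $i$. It returns block row $i$ of $K$. The maps may depend on the whole graph, the dimensions, and $\kappa,\varepsilon,s$. Their output need not be sparse.

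## III. Preliminaries

*a) Weighted cliques.* By *weights* we mean a finite family $\phi=(\phi_k)$ of nonzero functions $\phi_k:\mathcal N\to[0,\infty)$ with $\sum_k\phi_k^2=1$. Let $\mathcal C_k$ be the support of $\phi_k$. The weights have *diameter at most $r$* if every $\mathcal C_k$ does. Each $\mathcal C_k$ is then a clique of the power graph $\mathcal G^r$.

Let $E_k$ select the blocks in $\mathcal C_k$, and define

$$V=[\ldots,(E_k\phi_k)^\top,\ldots]^\top,\qquad M=I-VV^\top .$$

Then $V^\top V=I$ and $MV=O$. We use the letter $V$ for both states and inputs. Equal weights at each node give $V=E(E^\top E)^{-1/2}$, where $E$ is the duplication matrix of [1].

*b) Two measures of overlap.* Put $\phi(i)=(\phi_k(i))_k$ and

$$\omega(\phi)=\max_{(i,j)\in\mathcal E}|\phi(i)-\phi(j)| .$$

Let $\nu_t(\phi)$ be the least constant such that

$$\sum_k|(Y\phi_k-\phi_kY)x|^2\le\nu_t(\phi)^2\|Y\|^2|x|^2 \tag{3}$$

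for all $x$ and all $Y\in\mathcal S_t$, of any block sizes. For $\Lambda(Y):=\mathrm{blkdiag}(\ldots,E_kYE_k^\top,\ldots)$, the identity $E_k^\top E_k\phi_k=\phi_k$ and (3) give

$$\|\Lambda(Y)V-VY\|\le\nu_t(\phi)\|Y\|,\qquad Y\in\mathcal S_t. \tag{4}$$

*c) Graph classes.* A class of graphs of bounded degree has *property A* if for every $\delta>0$ there is an $r$ such that each graph in the class has weights of diameter at most $r$ with $\omega\le\delta$. This is Tu's form [15] of the definition in [14]. Classes of subexponential growth have property A [15], and expander families do not.

A class, of any degree, is *$(\chi,c)$-coverable* if the following holds for every integer $R\ge1$. Each graph is covered by sets of diameter at most $cR$, colored with $\chi$ colors so that distinct sets of the same color are more than $4R$ apart. Such a $c$ exists precisely when the class has Assouad–Nagata dimension less than $\chi$.

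**Lemma 1.**

(a) If every ball of radius $t$ has at most $v$ nodes, then $\nu_t(\phi)\le t\sqrt v\,\omega(\phi)$.

(b) For every integer $R\ge1$, each graph of a $(\chi,c)$-coverable class has weights of diameter at most $(c+2)R$ such that each node lies in at most $\chi$ cliques and $\nu_t\le\chi t/R$ for $t\le R$.

*Proof.* See Appendix A. ∎

## IV. Main results

### A. Solution to Problem 1

Fix weights $\phi$ and a number $\rho$. Define

$$\tilde A_\ell=VA_\ell V^\top,\quad \tilde B_\ell=VB_\ell V^\top,\quad \tilde F_\ell=VF_\ell,\quad \tilde C_\ell=C_\ell V^\top,\quad \tilde D_\ell=D_\ell V^\top .$$

The variables are $\tilde Q\succ O$ and $\tilde Z$, both block-diagonal with one block per clique. The proposed LMI is

$$\begin{bmatrix}\mathrm{He}\big((\tilde A_\ell-\rho M)\tilde Q+\tilde B_\ell\tilde Z\big)+\tilde F_\ell\tilde F_\ell^\top&(\tilde C_\ell\tilde Q+\tilde D_\ell\tilde Z)^\top\\ \tilde C_\ell\tilde Q+\tilde D_\ell\tilde Z&-I\end{bmatrix}\prec O,\quad \ell=1,\ldots,L. \tag{5}$$

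A feasible point returns

$$P=V^\top\tilde Q^{-1}V,\qquad K=V^\top\tilde Z\tilde Q^{-1}V. \tag{6}$$

Let $\hat{\mathcal K}_{\phi,\rho}$ be the set of these pairs. Only matrices of clique size are inverted in (6).

**Theorem 1 (Soundness).** For every graph, plant, $\rho\in\mathbb R$, and weights of diameter at most $r$, we have $\hat{\mathcal K}_{\phi,\rho}\subset\mathcal K_r$.

*Proof.* Put $\tilde P=\tilde Q^{-1}$, $\tilde K=\tilde Z\tilde Q^{-1}$, $X=V^\top\tilde PM$, and $Y=V^\top\tilde KM$. Take the Schur complement in (5), multiply it on both sides by $\tilde P$, and evaluate it at $Vx+y$ with $y\in\mathrm{Im}(M)$. With

$$p=Px+Xy,\qquad u=Kx+Yy,$$

the resulting quadratic form is

$$q_\ell(x,y)=2p^\top(A_\ell x+B_\ell u)+|F_\ell^\top p|^2+|C_\ell x+D_\ell u|^2-2\rho\,(x^\top Xy+y^\top\tilde Py). \tag{7}$$

Thus (5) holds if and only if every $q_\ell$ is negative definite. Since $q_\ell(x,0)=x^\top\mathcal R_\ell(P,K)x$ and $P\succ O$, the pair is a solution. Its $(i,j)$ blocks vanish unless $i$ and $j$ share a clique. ∎

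The next theorem gives the converse inclusion. It assumes no sparsity of the plant.

**Theorem 2 (Exact recovery).** Let $t\ge1$, and let $\phi$ have diameter at most $r$ and satisfy

$$\nu_t(\phi)\le\frac{\sqrt\varepsilon}{20\,\kappa^{9/2}}. \tag{8}$$

Then, for every $\kappa$-bounded plant,

$$\mathcal K_t^{\kappa,\varepsilon}\subset\hat{\mathcal K}_{\phi,1}\subset\mathcal K_r .$$

*Proof.* The second inclusion is Theorem 1. Write $\nu=\nu_t(\phi)$, so that $\nu\le1/(4\kappa^2)$, and take $(P,K)\in\mathcal K_t^{\kappa,\varepsilon}$.

The map $\Psi(J)=V^\top\Lambda(J)V=\sum_k\phi_kJ\phi_k$ preserves $\mathcal S_t$ and commutes with transposition. By (4), $\|\Psi(J)-J\|\le\nu\|J\|$ on $\mathcal S_t$. Hence $\Psi$ is invertible on $\mathcal S_t$, and

$$P'=\Psi^{-1}(P),\qquad K'=\Psi^{-1}(K)$$

have norm at most $2\kappa$. Moreover, $P'$ is symmetric and $\|P'-P\|\le2\kappa\nu\le1/(2\kappa)$.

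Set $\tilde P=\Lambda(P')\succeq(2\kappa)^{-1}I$ and $\tilde K=\Lambda(K')$. For $\tilde Q=\tilde P^{-1}$ and $\tilde Z=\tilde K\tilde Q$, formula (6) returns exactly $(P,K)$.

It remains to verify (5). Apply (4) to $P'$ and $K'^\top$ and multiply on the left by $M$. This gives $\|X\|,\|Y\|\le2\kappa\nu$.

Now expand (7) with $\rho=1$, using $\|A_\ell+B_\ell K\|\le2\kappa^2$ and $\|C_\ell+D_\ell K\|\le2\kappa^2$. The terms bilinear in $(x,y)$ total at most

$$(12\kappa^3+4\kappa^4+8\kappa^4+4\kappa)\,\nu|x||y| .$$

Apart from $-2y^\top\tilde Py$, the terms quadratic in $y$ total at most $16\kappa^4\nu^2|y|^2\le|y|^2/(2\kappa)$. Therefore

$$q_\ell(x,y)\le-\varepsilon|x|^2+28\kappa^4\nu|x||y|-\frac{|y|^2}{2\kappa}.$$

This is negative definite, because (8) gives $784\kappa^8\nu^2<2\varepsilon/\kappa$. ∎

*Remark 1.* For any weights, (5) contains the block-diagonal relaxation when $\rho$ is large. Let $(P,K)$ be a solution with $P\in\mathcal S_0$ and with $K$ supported on pairs that share a clique. Take $P'=P$, and $K'_{ij}=K_{ij}/(\phi(i)^\top\phi(j))$ on those pairs. Then $X=O$, so (7) is negative definite for all sufficiently large $\rho$.

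### B. Solution to Problem 2

We now compare with centralized design. No decay of the centralized solution is assumed.

**Theorem 3 (Local design).** Consider a $\kappa$-bounded plant of range $s$ with $\mathcal K_\infty^{\kappa,\varepsilon}\ne\emptyset$. Let $\psi$ be weights of diameter at most $r$ with

$$\nu_s(\psi)\le\frac{\varepsilon}{144\kappa^{11}},$$

and put $\varepsilon'=\varepsilon/(36\kappa^{10})$. There is an integer $m=O(\kappa^2\log(2\kappa/\varepsilon))$, depending only on $\kappa$ and $\varepsilon$, such that $\mathcal K_{mr}^{\kappa^3,\varepsilon'}\neq\emptyset$. An element is obtained by solving one independent LMI per clique, and its gain is the output of a design rule of radius $mr$.

*Proof.* *Step 1: the margin in (2).* Take $(P,K)\in\mathcal K_\infty^{\kappa,\varepsilon}$, and put $Q=P^{-1}$ and $Z=KQ$. Then

$$\Gamma_\ell(Q,Z)=\Theta_\ell^\top\,\mathrm{blkdiag}(Q\mathcal R_\ell Q,-I)\,\Theta_\ell,\qquad \Theta_\ell=\begin{bmatrix}I&O\\-(C_\ell Q+D_\ell Z)&I\end{bmatrix}.$$

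Since $\|\Theta_\ell^{-1}\|\le3\kappa^3$, we get $\Gamma_\ell(Q,Z)\preceq-\varepsilon_1I$ with $\varepsilon_1=\varepsilon/(9\kappa^8)$.

*Step 2: the local LMIs.* Regard $\Gamma_\ell$ as a block matrix in which node $i$ holds $(x_i,z_i)$. Clique $k$ seeks $Q_k,Z_k$ with

$$\kappa^{-1}I\preceq Q_k\preceq\kappa I,\qquad \|Z_k\|\le\kappa^2,\qquad E_k\Gamma_\ell(Q_k,Z_k)E_k^\top\preceq-\varepsilon_1I\quad\text{for all }\ell. \tag{9}$$

The last constraint involves only the plant rows in $\mathcal C_k$ and the blocks of $Q_k,Z_k$ within distance $s$ of $\mathcal C_k$. We therefore take the variables on that neighborhood, extending $Q_k$ by the identity and $Z_k$ by zero. The restriction of $(Q,Z)$ is feasible. Choose the feasible point of least Frobenius norm, which is unique.

*Step 3: gluing.* Let $W=[\ldots,\psi_k,\ldots]^\top$, which is an isometry, and put

$$Q'=\sum_k\psi_kQ_k\psi_k=W^\top\mathrm{blkdiag}(Q_k)W,\qquad Z'=\sum_k\psi_kZ_k\psi_k .$$

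Both lie in $\mathcal S_r$ and satisfy the first two constraints of (9). Write $\nu=\nu_s(\psi)$. By (3) applied to $A_\ell^\top$, the matrix

$$A_\ell Q'-\sum_k\psi_kA_\ell Q_k\psi_k=\big(A_\ell W^\top-W^\top(I\otimes A_\ell)\big)\,\mathrm{blkdiag}(Q_k)\,W$$

has norm at most $\kappa^2\nu$. The same bound holds for $C_\ell Q'$, and the bound $\kappa^3\nu$ holds for $B_\ell Z'$ and $D_\ell Z'$. Comparing the Gram matrices of $WF_\ell^\top$ and $(I\otimes F_\ell^\top)W$ gives

$$\Big\|F_\ell F_\ell^\top-\sum_k\psi_kF_\ell F_\ell^\top\psi_k\Big\|\le2\kappa^2\nu .$$

Adding these errors yields

$$\Gamma_\ell(Q',Z')\preceq\sum_k\psi_k\Gamma_\ell(Q_k,Z_k)\psi_k+8\kappa^3\nu I\preceq-\tfrac12\varepsilon_1I .$$

A Schur complement then gives $\mathcal R_\ell(Q'^{-1},Z'Q'^{-1})\preceq-\varepsilon_1I/(2\kappa^2)=-2\varepsilon'I$.

*Step 4: a sparse inverse.* Define

$$P_m=\kappa^{-1}\sum_{j=0}^{m-1}(I-Q'/\kappa)^j,\qquad K_m=Z'P_m .$$

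Both lie in $\mathcal S_{mr}$. They satisfy $\kappa^{-1}I\preceq P_m\preceq\kappa I$, $\|K_m\|\le\kappa^3$, and

$$\|P_m-Q'^{-1}\|\le\kappa(1-\kappa^{-2})^m .$$

On the ball $\|P\|\le\kappa$, the map $P\mapsto\mathcal R_\ell(P,Z'P)$ is Lipschitz with a constant polynomial in $\kappa$. Hence an $m$ of the stated order gives $\mathcal R_\ell(P_m,K_m)\preceq-\varepsilon'I$.

Row $j$ of $Q'$ and $Z'$ depends only on plant rows within distance $r$ of $j$. Row $i$ of $K_m$ uses only rows $j$ with $d(i,j)\le(m-1)r$. This is a design rule of radius $mr$, once we set $Q_k=I$ and $Z_k=O$ on data for which (9) is infeasible. ∎

Applying Theorem 2 to the pair $(P_m,K_m)$ shows that (5) is also feasible, for weights with sufficient overlap.

### C. Characterization of the networks

The preceding theorems require slowly varying weights. We now show that this requirement cannot be avoided.

**Theorem 4.** Let $\mathfrak G$ be a class of graphs of degree at most $\Delta$. Read each of (b)–(e) as beginning with "for all $\kappa\ge1$, $\varepsilon\in(0,1]$, and integers $s,t\ge1$, there is an $r$ such that, on every $\mathcal G\in\mathfrak G$." All plants are $\kappa$-bounded. The following are equivalent.

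(a) $\mathfrak G$ has property A.

(b) There are weights of diameter at most $r$ such that $\mathcal K_t^{\kappa,\varepsilon}\subset\hat{\mathcal K}_{\phi,1}$ for every plant.

(c) There are weights of diameter at most $r$ such that $\hat{\mathcal K}_{\phi,1}\neq\emptyset$ for every plant of range $s$ with $\mathcal K_\infty^{\kappa,\varepsilon}\neq\emptyset$.

(d) For every nominal plant of range $1$ with $\mathcal K_1^{\kappa,\varepsilon}\ne\emptyset$, LMI (5) is feasible for some $\rho$ and some weights of diameter at most $r$. Both may depend on the plant.

(e) Some design rule of radius $r$ makes every $A_\ell+B_\ell K$ Hurwitz, for every plant of range $s$ with $\mathcal K_\infty^{\kappa,\varepsilon}\neq\emptyset$ and any number of models.

The proof uses three lemmas. The first concerns the LMI.

Give each node one state for each incident edge. Let $H\in\mathcal S_1$ act on the two states of each edge by

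$$H_0=\frac14\begin{bmatrix}5&3\\3&5\end{bmatrix},$$

whose eigenvalues are $2$ and $1/2$. All real powers of $H$ lie in $\mathcal S_1$.

**Lemma 2.** Consider a plant on these states with $B=O$ and $D=O$. Suppose that, for some $\alpha>0$ and $\lambda\ge1$, all its solutions satisfy $\alpha H^{-1}\preceq P\preceq\lambda\alpha H^{-1}$. If (5) is feasible for some $\rho$, then $\omega(\phi)^2\le4(\lambda-1)$.

*Proof.* A feasible point produces two solutions. One is $P=V^\top\tilde Q^{-1}V$, by Theorem 1. For the other, compress (5) by $\mathrm{blkdiag}(V,I)$. Since $V^\top M=O$, the matrix $Q=V^\top\tilde QV$ satisfies (2). Hence $Q\preceq H/\alpha$ and $P\preceq\lambda\alpha H^{-1}$.

Fix an edge $(i,j)$, and let $J$ embed its two states. Put

$$X_k=\tilde Q_k^{1/2}E_k\phi_kJH_0^{-1/2},\qquad Y_k=\tilde Q_k^{-1/2}E_k\phi_kJH_0^{1/2}.$$

Then $\sum_k\|X_k\|_F^2\le2/\alpha$ and $\sum_k\|Y_k\|_F^2\le2\lambda\alpha$. By the Cauchy–Schwarz inequality,

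$$\sum_k\|X_k^\top Y_k\|_*\le2\sqrt\lambda\le1+\lambda. \tag{10}$$

Let $a=\phi_k(i)^2$ and $b=\phi_k(j)^2$. In the orthonormal eigenbasis of $H_0$, the matrix $X_k^\top Y_k=H_0^{-1/2}\mathrm{diag}(a,b)H_0^{1/2}$ equals

$$\begin{bmatrix}(a+b)/2&(a-b)/4\\ a-b&(a+b)/2\end{bmatrix}.$$

Maximize its trace against plane rotations. For $a+b>0$ this gives

$$\|X_k^\top Y_k\|_*\ge\sqrt{(a+b)^2+\tfrac9{16}(a-b)^2}\ge a+b+\frac{(a-b)^2}{4(a+b)}\ge a+b+\tfrac14(\sqrt a-\sqrt b)^2 .$$

The middle step uses $\sqrt{1+9u/16}\ge1+u/4$ on $[0,1]$. Summing over $k$ and using (10) yields $2+\frac14|\phi(i)-\phi(j)|^2\le1+\lambda$. ∎

The other two lemmas concern design rules. Call a nonzero $\mu:\mathcal N\to[0,\infty)$ *$(h,R)$-expanding* if

$$\mu(\mathcal N[U])\ge(1+h)\,\mu(U)\quad\text{for every }U\text{ of diameter at most }R, \tag{11}$$

where $\mu(U)=\sum_{i\in U}\mu_i$.

**Lemma 3.** If a class of bounded degree lacks property A, there is an $h\in(0,1]$ such that, for every $R$, some graph of the class carries an $(h,R)$-expanding function.

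*Proof.* See Appendix B. ∎

**Lemma 4.** Let $\mathcal G$ have degree at most $\Delta$ and carry an $(h,2r+4)$-expanding function $\mu$, with $0<h\le1$. Put

$$\kappa=2(\Delta+1),\qquad \varepsilon=\frac{h^2}{64(\Delta+1)^5}.$$

For every design rule of radius $r$, there is a $\kappa$-bounded stabilization problem of range $2$, with scalar subsystems and $2N$ models, such that $\mathcal K_1^{\kappa,\varepsilon}\neq\emptyset$ but the rule leaves some $A_\ell+B_\ell K$ non-Hurwitz.

*Proof.* *Step 1: inconsistent inequalities.* Let $\theta=1+h/2$. Attach to each node $v$ the inequalities

$$\sum_{i\in\mathcal N[v]}K_{iv}<\theta,\qquad \sum_{j\in\mathcal N[v]}K_{vj}\mu_j>\theta\mu_v, \tag{12}$$

omitting the second if $\mu(\mathcal N[v])=0$. No $K$ satisfies all of them. Indeed, summing the first with weights $\mu_v$ gives $\sum_{d(i,j)\le1}K_{ij}\mu_j<\theta\mu(\mathcal N)$, while summing the second gives the reverse inequality.

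Divide the second inequality by the Euclidean norm of $(\mu_j)_{j\in\mathcal N[v]}$ and change its sign. Each inequality then has the form

$$c^\top Kp<b,\qquad |p|=1,\quad |c|\le\sqrt{\Delta+1},\quad |b|\le2,$$

with $c$ and $p$ supported in $\mathcal N[v]$.

*Step 2: local consistency.* Let $T$ have diameter at most $2r+4$. We use the supply–demand theorem [25]: demands in a bipartite network can be met if each set of demand nodes has neighbors with enough total supply. By (11), there are $f_{ij}\ge0$, supported on $i\in T$ and $j\in\mathcal N[i]$, with

$$\sum_if_{ij}\le\mu_j,\qquad \sum_jf_{ij}=(1+h)\mu_i\quad(i\in T).$$

Put $\sigma=h/(4(\Delta+1))$. Define $K^0\in\mathcal S_1$ by $K^0_{ij}=f_{ij}/\mu_j+\sigma$ for $d(i,j)\le1$, with $0/0=0$. Its entries are at most $2$, so $\|K^0\|\le\kappa$.

The column sums of $K^0$ are at most $1+h/4$. For $v\in T$, we also have

$$\sum_jK^0_{vj}\mu_j=(1+h)\mu_v+\sigma\mu(\mathcal N[v]).$$

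Hence $c^\top K^0p\le b-\sigma$ for every inequality attached to a node of $T$.

*Step 3: inequalities as models.* Put $g=2(\Delta+1)^{3/2}$ and $\delta=\sigma/g^2$, so that $\varepsilon=\delta\sigma$. Associate with each inequality the model

$$A=-I+(1-\delta b)pp^\top,\qquad B=\delta pc^\top .$$

Both matrices lie in $\mathcal S_2$ and have norm at most one. For any $K$, the eigenvalues of $A+BK$ are $-1$ and $\delta(c^\top Kp-b)$. Thus $A+BK$ is Hurwitz exactly when the inequality holds.

Let $\Sigma_T$ be the plant with these models for the nodes in $T$, and with the model $(-I,O)$ in each of the other positions among the $2N$. For a nontrivial model of $\Sigma_T$, write $x=\alpha p+y$ with $y\perp p$. Then

$$x^\top(A+BK^0)x\le-|y|^2-\delta\sigma\alpha^2+\delta g|\alpha||y|\le-\tfrac12|y|^2-\tfrac12\delta\sigma\alpha^2 .$$

Consequently, $(I,K^0)\in\mathcal K_1^{\kappa,\varepsilon}$ for $\Sigma_T$.

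*Step 4: indistinguishability.* Apply the rule to $\Sigma_{\mathcal N}$, the plant containing all the inequalities. By Step 1, its output violates an inequality attached to some node $v$. That inequality involves only the rows of $K$ in $\mathcal N[v]$.

Let $T$ be the ball of radius $r+2$ about $v$. A model attached to a node $v'$ differs from $(-I,O)$ only in the rows $\mathcal N[v']$. Hence $\Sigma_T$ and $\Sigma_{\mathcal N}$ have the same rows within distance $r+1$ of $v$. The rule therefore returns the same rows on $\mathcal N[v]$ for both plants. So it fails to stabilize one of the models of $\Sigma_T$. ∎

*Proof of Theorem 4.* Assume (a). By Lemma 1(a) and the degree bound, $\nu_t$ can be made arbitrarily small for any fixed $t$, with a diameter that is uniform over $\mathfrak G$. Theorem 2 gives (b), and Theorem 3 gives (e). Applying Theorem 2 with parameters $(\kappa^3,\varepsilon',mr)$ to the output of Theorem 3 gives (c). Each of (b) and (c) implies (d).

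Assume (d), and let $0<\eta<1$. On the states of Lemma 2, take

$$A=-I,\qquad F=H^{1/2},\qquad C=\sqrt{1-\eta^2}\,H^{-1/2},\qquad B=O,\qquad D=O .$$

Then

$$H^{1/2}\mathcal R(P,K)H^{1/2}=(H^{1/2}PH^{1/2}-I)^2-\eta^2I .$$

Thus $(H^{-1},O)\in\mathcal K_1^{2,\eta^2/2}$, and every solution lies between $(1-\eta)H^{-1}$ and $(1+\eta)H^{-1}$. By (d) and Lemma 2, each graph has weights with $\omega^2\le8\eta/(1-\eta)$, of diameter bounded uniformly over $\mathfrak G$. Since $\eta$ is arbitrary, (a) follows.

Finally, if (a) fails, Lemmas 3 and 4 give fixed $\kappa$, $\varepsilon$, and $s=2$ for which no $r$ works in (e). ∎

*Remark 2.* The necessity in (b)–(d) concerns LMI (5) with scalar node weights. It does not exclude other convex schemes that use the whole model. The necessity in (e) covers every design rule, but uses a number of models proportional to $N$. We make no such claim for nominal plants.

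### D. An interpretation of the proposed method

LMI (5) is the ordinary block-diagonal design for the expanded system

$$\dot\xi=(\tilde A-\rho M)\xi+\tilde B\tilde u+\tilde Fw .$$

Here $V^\top\xi$ follows the original dynamics, while the disagreement $M\xi$ between the copies decays at rate $\rho$. In the inclusion principle [20], $-\rho M$ is a complementary matrix. It is used only in the design, and the implemented controller is the static gain (6). The matrix $P$ in (6) has the form of an additive Schwarz preconditioner [21].

This damping distinguishes (5) from the first two LMIs of [1], whose notation we use in the rest of this subsection. Their second LMI, $\Phi(\tilde Q,\tilde Z)\prec O$, corresponds to $\rho=0$. Since $M\Phi M=O$, it is infeasible in exact arithmetic whenever cliques overlap.

Their first LMI imposes $\Xi:=\tilde QM+M\tilde Q-\eta M\succeq O$. Since $E^\top\Xi E=O$, this forces $M\tilde QE=\Xi E=O$. Hence $\tilde Q^{-1}E=EJ$ for some $J$, and $P=E^\top EJ$. Row $i$ of $J$ is supported in every clique containing $i$. By the symmetry of $P$, it follows that $P_{ij}=O$ unless $i$ and $j$ belong to exactly the same cliques. That LMI therefore still produces a block-diagonal Lyapunov matrix.

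In contrast, (5) lets $\tilde Q$ and $M$ fail to commute, and the resulting loss of margin is only quadratic in this failure.

## V. Examples

*a) Chordal graphs, planar graphs, and grids.* Every chordal graph admits a tree on the same nodes with $d/2\le d_{\rm tree}\le d+2$ [22]. Root this tree and put $R'=4R+2$. Let layer $n$ contain the nodes of depth in $[nR',(n+1)R')$. For $n\ge1$, split layer $n$ according to the ancestor at depth $(n-1)R'$, and color all the sets by the parity of $n$.

In the tree, each set has diameter at most $4R'$, and distinct sets of the same color are more than $R'$ apart. Thus chordal graphs are $(2,48)$-coverable. Planar graphs have Assouad–Nagata dimension at most two [23], so they are $(3,c)$-coverable for an absolute constant $c$. Grids of dimension $k$ are $(2^k,4k)$-coverable, using cubes of side $4R$ colored by the parities of their positions.

**Corollary 1.** Fix $\kappa$ and a $(\chi,c)$-coverable class, with no degree bound. For $\kappa$-bounded plants and $s,t\ge1$:

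1. There are plant-independent weights of diameter at most $r=O(t\varepsilon^{-1/2})$ with $\mathcal K_t^{\kappa,\varepsilon}\subset\hat{\mathcal K}_{\phi,1}\subset\mathcal K_r$. Each state has at most $\chi$ copies in (5), so two suffice on chordal graphs.
2. If the plant has range $s$ and $\mathcal K_\infty^{\kappa,\varepsilon}\neq\emptyset$, a design rule of radius $O(s\varepsilon^{-1}\log(2/\varepsilon))$ returns the gain of a solution of that range. Moreover, (5) with $\rho=1$ is feasible for plant-independent weights of diameter $O(s\varepsilon^{-3/2}\log(2/\varepsilon))$.

*Proof.* Use Lemma 1(b) with $R=\lceil20\chi t\kappa^{9/2}\varepsilon^{-1/2}\rceil$ in Theorem 2, and with $R=\lceil144\chi s\kappa^{11}/\varepsilon\rceil$ in Theorem 3. For the last claim, apply part 1 to the output of Theorem 3. ∎

*b) Paths.* The exponent in part 1 is optimal already on paths.

**Proposition 1.** Let $\varepsilon\le1/12$. On the path with $N$ nodes there is a $3$-bounded plant of range $1$, with two models and $\mathcal K_1^{3,\varepsilon}\neq\emptyset$, that has the following property. If (5) is feasible for some $\rho$ and some weights of diameter at most an integer $r$, then

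$$r+1\ge\min\{N,(24\varepsilon)^{-1/2}\}.$$

*Proof.* Put $\eta=12\varepsilon$. On the states of Lemma 2, take $A_1=A_2=-I/2$, $B=O$, $D=O$, and

$$F_1=H^{1/2},\qquad C_1=O,\qquad F_2=O,\qquad C_2=((1+\eta)H)^{-1/2}.$$

Then (1) reads $(1+\eta)^{-1}H^{-1}\prec P\prec H^{-1}$. The matrix $P=(1+\eta/2)^{-1}H^{-1}$ lies between $I/3$ and $2I$, and its two margins are at least $\eta/9$ and $\eta/12$. Hence $\mathcal K_1^{3,\varepsilon}\neq\emptyset$.

If (5) is feasible, Lemma 2 gives $\omega^2\le48\varepsilon$. If also $r+1<N$, two nodes at distance $r+1$ share no clique, so $\sqrt2\le(r+1)\omega$. ∎

*c) Expanders.* Suppose that $\mathcal G$ has degree at most $\Delta\ge2$, and that $|\mathcal N[U]|\ge(1+h)|U|$ whenever $|U|\le N/2$, with $0<h\le1$. Then $\mu=1$ is $(h,2r+4)$-expanding as long as $\Delta^{2r+5}\le N/2$. By Lemma 4, robust stabilization at a fixed margin can require model information from distance $\Omega(\log N)$. This occurs even though a one-hop gain with Lyapunov function $|x|^2$ exists.

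## VI. Conclusion

Damping the disagreement between overlapping copies gives a sound clique-wise LMI. On networks with property A, and on chordal and planar graphs of any degree, it recovers all sparse solutions with given bounds and margin, at a radius independent of the network size. For locally coupled plants on these networks, it also matches any centralized quadratic design with such bounds and margin. For bounded degree, property A is exactly the condition for these guarantees and for robust design from local model information. Two questions remain open: the optimal radius in Corollary 1(2), and whether Theorem 4(e) still implies property A when the number of models is fixed.

## Appendix

### A. Proof of Lemma 1

(a) Block $i$ of $(Y\phi_k-\phi_kY)x$ is $\sum_j(\phi_k(j)-\phi_k(i))Y_{ij}x_j$. Only the at most $v$ nodes $j$ with $d(i,j)\le t$ contribute, and for them $|\phi(j)-\phi(i)|\le t\omega$. By the triangle and Cauchy–Schwarz inequalities, the left side of (3) is at most

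$$t^2\omega^2\sum_i\Big(\sum_j|Y_{ij}x_j|\Big)^2\le t^2\omega^2v\sum_j\sum_i|Y_{ij}x_j|^2\le t^2\omega^2v\,\|Y\|^2|x|^2 .$$

(b) Let $U_k$ be the colored sets, and put

$$g_k(i)=\max\{0,\,1-d(i,U_k)/R\},\qquad \phi_k=\frac{g_k}{(\sum_lg_l^2)^{1/2}}.$$

Supports of the same color are disjoint, so each node lies in at most $\chi$ of them. Each support has diameter at most $(c+2)R$.

For a color $a$, let $G_a$ and $f_a$ be the sums of $g_k$ and $\phi_k$, respectively, over that color. The vector $G=(G_a)_a$ is $(\sqrt\chi/R)$-Lipschitz and satisfies $|G|\ge1$. Since $(f_a)_a=G/|G|$ is its projection onto the unit ball, each $f_a$ is also $(\sqrt\chi/R)$-Lipschitz.

Let $Y\in\mathcal S_t$ with $t\le R$. The vector $(Y\phi_k-\phi_kY)x$ is supported within distance $2R$ of $U_k$. These supports are disjoint within one color, so the left side of (3) equals

$$\sum_a|(Yf_a-f_aY)x|^2 .$$

For unit vectors $x,y$, the function $\theta\mapsto y^\top e^{\mathrm i\theta f_a}Ye^{-\mathrm i\theta f_a}x$ is bounded by $\|Y\|$ on $\mathbb R$. It is an exponential sum with frequencies of modulus at most $\tau=t\sqrt\chi/R$. Bernstein's inequality [24] states that an entire function of exponential type $\tau$, bounded by $b$ on $\mathbb R$, has derivative bounded by $\tau b$ there. At $\theta=0$ this gives $\|Yf_a-f_aY\|\le\tau\|Y\|$. Summing over the $\chi$ colors yields $\nu_t\le\chi t/R$. ∎

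### B. Proof of Lemma 3

Suppose that for every $h\in(0,1]$ there is an $R$ such that no graph of the class carries an $(h,R)$-expanding function. We construct, on each graph, weights of diameter at most $R$ with $\omega^2\le4h$. This proves property A.

Call a family of disjoint, pairwise nonadjacent sets of diameter at most $R$ a *packing*. Let $\mu$ be a probability distribution on the nodes. Choose a set $U$ that violates (11). We may shrink $U$ to lie in the support of $\mu$. Set $\mu$ to zero on $\mathcal N[U]$, and repeat until no mass remains.

The chosen sets form a packing. At each step, the deleted mass is less than $1+h$ times the mass of the chosen set. Hence the packing has original mass at least $1/(1+h)\ge1-h$.

By the minimax theorem for finite games, there is a random packing that covers each node with probability at least $1-h$. Complete each packing to a partition by adding singletons. The ends of an edge lie in different parts only if one of them is uncovered, which has probability at most $2h$.

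For each packing of probability $\pi>0$ and each part $U$ of its partition, take the weight $\sqrt\pi\,\mathbf 1_U$. These weights have diameter at most $R$. For an edge $(i,j)$, the quantity $|\phi(i)-\phi(j)|^2$ is twice the probability that $i$ and $j$ lie in different parts. Thus $\omega^2\le4h$. ∎
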